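# Over-the-Air Federated Learning Under Jamming Needs a Secret as Long as the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Over-the-Air Federated Learning* (AirFL) lets $K$ devices add their gradients in the channel, which can be $K$ times faster than decoding a packet from each device. Spectrum breathing protects AirFL against strong interference by pruning gradients and spreading them with a shared sequence. We ask whether this principle is optimal, and how much secrecy it needs when the interferer is a jammer that listens. We answer both questions, up to logarithmic factors, for smooth strongly convex losses and all interactive protocols. Let $D$ be the model size, $\rho\le 1/K^2$ the signal-to-interference ratio of a device, $L=\log(1/\rho)$, and $\varepsilon\ge 1/K$ the target error. With a secret key of order $DL^2$ bits, the minimax latency is $\Theta(D/(K^2\rho\varepsilon))$, attained by a time-hopping form of spectrum breathing. With at most $D/L^2$ key bits, every protocol needs latency $\Omega(D/(K\rho\varepsilon L))$. This is within a factor $L$ of what separately decoded packets achieve with a polylogarithmic key per device. The over-the-air gain therefore survives jamming only when the key is about as long as the model.

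## I. Introduction

Uploading high-dimensional updates is the main bottleneck of wireless *Federated Learning* (FL). AirFL addresses it by having all devices transmit at once, so that the channel computes the sum needed by the server [2], [3]. The price is that the uncoded sum is exposed to interference.

Wang, Huang and Eldar [1] proposed *spectrum breathing* as a defense against neighboring cells and jammers. Devices prune their gradients at random and use the freed bandwidth to spread the remaining coordinates. The method needs neither cooperation from the interferer nor knowledge of its channel. However, its analysis treats interference as independent Gaussian noise, and the server broadcasts the spreading sequence. A jammer that learns the sequence can cancel the signal. It is also not known from that analysis whether another design could learn faster.

One line of work studies the limits of learning over Gaussian channels. Lower bounds are known for optimization with one device [4], for optimization with many devices [5], and for statistical estimation [6]. The noise in these models does not react, and the encoders in [4], [5] act on one gradient at a time. Work on secure over-the-air computation, such as [7], concerns confidentiality against an eavesdropper.

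A second line of work studies message transmission against a jammer. On the Gaussian arbitrarily varying channel, shared randomness makes an oblivious jammer no worse than noise [8], while deterministic codes fail once the jammer is stronger than the sender [9]. A logarithmic amount of shared randomness often suffices [10], [11], [12]. Jammers that listen are studied in [13], [14]. This literature suggests that a short key should also protect AirFL.

We show that it does not. In the strong-interference regime $K^2\rho\le1$, the latency needed for error $\varepsilon\ge1/K$ is as follows, up to constants.

| Secret key length $b$ | Lower bound, all protocols | Upper bound | Scheme |
|---|---|---|---|
| $K\log^2(D/\rho)\lesssim b\le D/L^2$ | $D/(K\rho\varepsilon L)$ | $D/(K\rho\varepsilon)$ | Separate packets |
| $b\gtrsim DL^2$ | $D/(K^2\rho\varepsilon)$ | $D/(K^2\rho\varepsilon)$ | Spectrum breathing |

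When $1/\rho$ is polynomial in $K$, we have $L=O(\log K)$, so the two rows differ by a factor of order at least $K/\log K$. The contributions are the following.

- **Converse for Short Keys:** Our main result, Theorem 3, is the lower bound in the first row. It allows arbitrary coding, memory, private randomness, power control, local computation and feedback. At error $1/K$, it needs no knowledge of the data by the jammer.
- **Optimality of Spectrum Breathing:** Theorem 2 gives the second row. Secret pruning and spreading reduce a listening jammer to the level of Gaussian noise.
- **Separation of Computation from Communication:** On the same channel, a logarithmic key per device already gives the optimal order of data rate. This yields Theorem 1, which shows that the converse is tight within the factor $L$.

Sec. II introduces the models. Secs. III and IV present the schemes for short and long keys. Sec. V develops the converse, Sec. VI states the resulting latency, and Sec. VII concludes.

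## II. Models and Metrics

Logarithms are natural. The notation $\lesssim$ and $\gtrsim$ hides positive constants, and $C,C_0$ denote sufficiently large constants. They depend only on the smoothness $\beta$ defined below, and they are absolute in the lower bounds.

### A. Learning Model

Device $k\in\{1,\dots,K\}$, where $K\ge2$, holds a loss $f_k:\mathbb R^D\to\mathbb R$. Each loss is $1$-strongly convex and $\beta$-smooth, with $\|\nabla f_k(0)\|\le1$. No similarity between the losses is assumed. The server seeks the minimizer $\mathbf w^*$ of
$$F(\mathbf w)=\frac1K\sum_{k=1}^K f_k(\mathbf w).$$
We have $\|\mathbf w^*\|\le1$, and local gradients have norm at most $\zeta=1+\beta$ on the unit ball.

### B. Communication Model

Time is divided into $T$ chips. Channel gains are equalized and, as in [1], thermal noise is neglected. The server receives
$$Y_t=\sum_{k=1}^K S_{k,t}+Z_t\in\mathbb R. \tag{1}$$
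The server and the devices share a uniform key $\kappa\in\{0,1\}^b$, which is their only shared secret. Chip $t$ proceeds as follows.

1. The server broadcasts a message $U_t$ of any length. Its distribution is determined by $\kappa$, the earlier broadcasts and $Y_1,\dots,Y_{t-1}$. The devices and the jammer hear it without error.
2. Each device independently draws $S_{k,t}$ from a distribution determined by $f_k$, $\kappa$, the broadcasts and its own earlier chips.
3. The jammer draws $Z_t$. It knows the protocol, the losses, the broadcasts and each device's chips before time $t$. It is not told $\kappa$ or the current chips.

Finally, the server outputs $\hat{\mathbf w}$. Computation is unrestricted. On every run, the energies must satisfy
$$\sum_t S_{k,t}^2\le P_0T\quad\text{for all }k,\qquad \sum_t Z_t^2\le P_IT. \tag{2}$$
The *Signal-to-Interference Ratio* (SIR) is $\rho=P_0/P_I$. Throughout, $\rho\le1/4$ and $L=\log(1/\rho)$.

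The main regime is $K^2\rho\le1$. Up to a constant, it is the regime in which the optimized fixed breathing depth of [1] exceeds one.

### C. Performance Metric

The minimax *Mean Squared Error* (MSE) is
$$\mathrm{MSE}^*(T,b)=\inf_{\text{protocol}}\ \sup_{\text{losses, jammer}}\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2 .$$
The latency $T^*(\varepsilon,b)$ is the least $T$ with $\mathrm{MSE}^*(T,b)\le\varepsilon$.

## III. Short Keys: Generic Data versus Federated Learning

### A. Generic Data

A jammer cannot reliably erase a pulse with a private random sign. It can only add false pulses. One-sided errors of this kind underlie keyless jam resistance [15]. Combining them with list decoding and authentication, as in [11], [12], gives the following lemma.

**Lemma 1.** *Let $K\rho\le1$, $T\ge2$, $\tau\le T$ and $\rho\tau^2/T\ge C_0\log T$. In $\tau$ chips, all devices can simultaneously deliver packets of $s\gtrsim\rho\tau^2/T$ bits each. Each device uses energy at most $P_0\tau$ and $O(\log T)$ key bits. Each packet is decoded wrongly with probability at most $2T^{-3}$.*

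*Proof.* See Appendix A.

For $\tau=T$, each device delivers order $\rho T$ bits. This is the best possible order even against Gaussian noise.

### B. Learning from Separate Packets

The jammer may spend all its energy in a single round. The next lemma handles this by lengthening the rounds geometrically. Write $\lambda=1-1/(2\beta)$.

**Lemma 2.** *Let $\Gamma\ge1$. Suppose that, for every integer $\tau\in[\sqrt{\Gamma T},T]$, a round with $\tau$ chips and device energy $P_0\tau$ maps a model $\mathbf w$ in the unit ball to a model $\mathbf w'$ in the unit ball such that*
$$\mathbb E\|\mathbf w'-\mathbf w^*\|^2\le\lambda\,\mathbb E\|\mathbf w-\mathbf w^*\|^2+C\,\Gamma T/\tau^2. \tag{3}$$
*Then $O(\log(2+T/\Gamma))$ rounds, of total length at most $T$, achieve error $O(\Gamma/T)$.*

**Theorem 1.** *If $K\rho\le1$, $T\ge2$ and $\min\{b,D\}\ge CK\log^2T$, then*
$$\mathrm{MSE}^*(T,b)\lesssim\frac{D}{K\rho T}.$$

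*Proofs.* See Appendix B.

### C. Why Aggregation Is Different

Private signs protect pulses, but they also prevent the pulses from adding coherently. Signs derived from a short key do add coherently, but a listening jammer eventually learns them.

This observation is not yet a converse. Devices could encode values in energies, agree on secret burst times, expose the key slowly, or use feedback to correlate their private randomness. Sec. V rules out all such strategies together.

## IV. Spectrum Breathing with a Long Key

We retain the two operations of [1], pruning and spreading. Spreading is done by time hopping, which needs fewer key bits than a direct sequence.

### A. Transmitter Design

In a round of $\tau\ge D$ chips, let the breathing depth $G$ be the largest power of two not exceeding $\tau/D$. Each coordinate $j$ receives a frame of $G$ chips. Fresh key bits select a uniform sign $c_j$ and a uniform position $u_j\in\{1,\dots,2G\}$, common to all devices.

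If $u_j>G$, the coordinate is pruned. Otherwise device $k$ sends
$$c_j\sqrt{P_0\tau}\,\partial_jf_k(\mathbf w)/\zeta$$
in chip $u_j$ of the frame and is silent in its other chips.

Pruning has a second purpose here. Without it, a jammer that heard silence in the first $G-1$ chips would know where the pulse must be. With it, no chip carries a pulse with conditional probability above $1/G$.

### B. Receiver Design

For an unpruned coordinate, the server forms $\hat g_j$ by multiplying the selected output by $c_j\zeta/(K\sqrt{P_0\tau})$. For a pruned coordinate, it sets $\hat g_j=0$. It then broadcasts the projection of $\mathbf w-\hat{\mathbf g}/\beta$ onto the unit ball. The round lengths are those of Lemma 2.

**Theorem 2.** *If $K^2\rho\le1$ and $b\ge CD\log^2(2+T/D)$, this scheme gives*
$$\mathrm{MSE}^*(T,b)\lesssim\frac{D}{K^2\rho T}.$$
*Conversely, for all $K$, all $b$ and all $T\le D/\rho$,*
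$$\mathrm{MSE}^*(T,b)\gtrsim\min\Big\{1,\frac{D}{K^2\rho T}\Big\}. \tag{4}$$

*Proof.* See Appendix C.

## V. Converse Analysis for Short Keys

A server that knows a sum of independent vectors must either know much about the summands or hold a posterior under which they are dependent. We construct a jammer that prevents both.

Tracking how a channel creates and consumes dependence is the dependence-balance method of Hekstra and Willems [16], applied to Gaussian channels by Kramer and Gastpar [17]. Our jammer samples from a posterior, and its prediction errors are charged to the key entropy, as in the analysis of Thompson sampling [18]. The new ingredients are the jammer itself and Lemma 4, which bounds the dependence created by signals of arbitrary amplitude.

### A. Assumptions, Definitions, and Known Results

In this section, $T\le D/(\rho L)$ and $b\le D/L^2$. Set
$$K_*=\min\{K,\rho^{-1/2}\},\quad K_0=\lfloor K_*/400\rfloor,\quad \omega=\rho^2,\quad \ell=\lceil90L\rceil,\quad A^2=10^{-4}P_I .$$
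Suppose for now that $K_0\ge1$. Fix positive integers $m,g$ such that
$$mg\le K_0,\qquad m\ge LK_0\rho T/D,\qquad m\min\{T,8b\}\le T. \tag{5}$$

The *total correlation* of $\Theta=(\Theta_1,\dots,\Theta_m)$ is $\mathrm{TC}(\Theta)=\mathrm{KL}(\mathsf P\|\mathsf P^\otimes)$, where $\mathsf P^\otimes$ is the product of its marginals. Conditional total correlation is averaged over the conditioning variable. The next three facts follow from the chain rule and from the fact that $\mathsf P^\otimes$ is the product law closest to $\mathsf P$.

- **(T1)** For any observation $M$,
$$\mathrm{TC}(\Theta|M)=\mathrm{TC}(\Theta)+I(\Theta;M)-\sum_iI(\Theta_i;M).$$
- **(T2)** Suppose that $M=(M_i(\Theta_i))_i$, or that $M$ is a discrete function of $\Theta$ whose level sets are product sets. Then $\mathsf P^\otimes(\cdot|M)$ is a product law, and
$$\mathrm{TC}(\Theta|M)\le\mathrm{TC}(\Theta)-\mathrm{KL}(\mathsf P_M\|\mathsf P^\otimes_M).$$
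- **(T3)** Attaching a variable $\Xi_i$ to each $\Theta_i$ raises TC by at most $\mathbb E\,\mathrm{KL}(\mathsf P_{\Xi|\Theta}\|\bigotimes_i\mathsf Q_i(\cdot|\Theta_i))$, for any kernels $\mathsf Q_i$. Replacing each $\Theta_i$ by a function of it does not raise TC.

We also use the Donsker–Varadhan inequality
$$\mathbb E_{\mathsf P}\phi\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^\phi, \tag{6}$$
and the sharp Young inequality [19], [20]. For $m\ge2$ functions on $\mathbb R^D$ and $p=m/(m-1)$, the latter gives
$$\|\phi_1*\dots*\phi_m\|_\infty\le\Big(\frac{p^{m-1}}m\Big)^{D/2}\prod_i\|\phi_i\|_p\le\Big(\frac em\Big)^{D/2}\prod_i\|\phi_i\|_p. \tag{7}$$

The analysis gives the server somewhat more than a noisy sum, in the following form.

**Definition 1 (Report).** Let $R\in\mathbb R^m$ and $\sigma^2\ge400$. Given $R$, flag each index $i$ independently with probability $\min\{1,R_i^2\}$. Let $\mathcal L$ consist of the first $\ell$ flagged indices, or all of them if there are fewer, and put $n=|\mathcal L|$. Draw independent noises $W_0\sim\mathcal N(0,\sigma^2)$ and $W_1,\dots,W_m\sim\mathcal N(0,\sigma^2/m)$. The *report* of $R$ is
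$$M=\big(\mathcal L,\ (R_i+W_i)_{i\in\mathcal L},\ Y'\big),\qquad Y'=W_0+\sum_{i\notin\mathcal L}(R_i+W_i).$$
We write $R_\Sigma=\sum_{i\notin\mathcal L}R_i$ and $\psi(x)=\min\{x^2/\sigma^2,3L\}$.

### B. Jammer Design

Draw $X_1,\dots,X_m$ independently and uniformly from $[-1,1]^D$. Form $m$ groups of $g$ *active* devices. Every device in group $i$ has loss $\frac12\|\mathbf w-X_i/\sqrt D\|^2$. The remaining *idle* devices have loss $\frac12\|\mathbf w\|^2$ and still follow the protocol. Then
$$\mathbf w^*=\frac{g}{K\sqrt D}\sum_iX_i. \tag{8}$$

Fix any protocol. The *state* $\Theta_{i,t}$ consists of $X_i$ and the chips sent by group $i$ before time $t$. The *board* $\mathcal B_t$ consists of $U_1,\dots,U_t$, the idle devices' chips before time $t$, and the reports $M_1,\dots,M_{t-1}$ defined next. We put $U_{T+1}=\hat{\mathbf w}$. The jammer is defined recursively in $t$.

1. **Imitation.** Let $\bar\mu_t$ be the conditional law of the active chips $S_t$ given $(\mathcal B_t,\Theta_t)$. The jammer draws $S_t'\sim\bar\mu_t$ using fresh randomness. Define
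$$R_{i,t}=A^{-1}\sum_{k\in\text{group }i}(S_{k,t}-S'_{k,t}).$$
2. **Power control.** Let $\bar p_t$ be the conditional probability, given $\mathcal B_t$, that some index of $R_t$ is flagged. The jammer sets $\sigma_t^2=400(1+m\bar p_t)$ and draws the noises of Definition 1.
3. **Transmission.** It sends $Z_t=-\sum_kS'_{k,t}+A\sum_{i=0}^mW_i$. After hearing $S_t$, it draws the flags and records the report $M_t$ of $R_t$.

The report and the idle chips determine $Y_t$. Hence the key and the board contain the server's entire view. We first bound this jammer's expected energy, and enforce (2) afterwards.

### C. Dependence Analysis

Call a law on $\mathbb R^m$ *sign-symmetric* if it is invariant under changing the sign of any one coordinate. If the jammer knew the key, $R_t$ would be sign-symmetric. The next lemma shows that this is nearly true outside an expected $O(b)$ exceptional chips.

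**Lemma 3.** *There are indicators $E_t\in\{0,1\}$ with the following properties. Put $\Pi_t=(\kappa,\mathcal B_t,E_1,\dots,E_{t-1})$. There are nonnegative functions $d_t,V_t$ of $\Pi_t$ satisfying*
$$\sum_t\mathbb Ed_t\le b,\qquad B:=\sum_t\mathbb EV_t\le2K_0P_0T/A^2,$$
*such that, conditionally on $\Pi_t$:*

*(a) $\Pr\{E_t=1\}\le8d_t$, and $E_t$ is a function of $(\Theta_t,S_t')$.*

*(b) Given $E_t=0$, the law of $R_t$ has density at most $8$, and $\chi^2$-divergence at most $36d_t$, relative to a sign-symmetric law under which $\|R_t\|^2$ has mean $V_t$.*

*(c) Reveal $E_t$, attach to each state its group's chips in $S_t$, and, if $E_t=0$, also attach its chips in $S_t'$. This raises TC by at most $H(E_t)+9d_t$.*

*Proof.* See Appendix D.

The central step concerns a single chip.

**Lemma 4.** *(a) For any law of $R$, its report satisfies*
$$I(R;M)\le\mathbb E\big[4Ln+\psi(R_\Sigma)+\omega(3+m\|R\|^2)\big].$$

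*Suppose further that each $R_i$ is a function of $\Theta_i$. Suppose that the law of $R$ has density at most $8$, and $\chi^2$-divergence $\chi$, relative to a sign-symmetric law under which $\|R\|^2$ has mean $V$. Put $p=\Pr\{n\ge1\}$ and $\Delta=\mathrm{TC}(\Theta|M)-\mathrm{TC}(\Theta)$.*

*(b) Then $\mathbb En\le8V$, $\mathbb ER_\Sigma^2\le8V$, and*
$$\Delta\lesssim\min\{V/\sigma^2,L\}+\omega(1+V).$$

*(c) If also $p\le1/2$, then*
$$\Delta\lesssim p^2/\sigma^2+L\chi+\omega(1+V).$$

*Proof.* See Appendix E.

The leading term in (c) is quadratic in $p$. Rare synchronized bursts might seem to create dependence at a rate linear in $p$. However, synchronization itself requires dependence, and the flags consume more of it than the bursts create. Summing over chips gives the following bounds.

**Lemma 5.** *With $\Pi=\Pi_{T+1}$ and $X=(X_1,\dots,X_m)$,*
$$\mathrm{TC}(X|\Pi)\lesssim D,\qquad I(X;\Pi)\lesssim mD,\qquad \mathbb E\sum_tZ_t^2\le P_IT/4.$$

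*Proof.* See Appendix F.

The last lemma converts these bounds into estimation error. It follows Lieb's route from Young's inequality to the entropy power inequality [21]. See [22] for entropy power inequalities under dependence.

**Lemma 6.** *Let $X_1,\dots,X_m$ be independent and uniform on $[-1,1]^D$. Suppose that $\mathrm{TC}(X|\Pi)+I(X;\Pi)/m\le C_1D$, and put $c_1=e^{-4(C_1+3)}$. Then every function $\hat X$ of $\Pi$ satisfies*
$$\Pr\Big\{\big\|\hat X-\textstyle\sum_iX_i\big\|^2\le c_1mD\Big\}\le\frac12 .$$

*Proof.* See Appendix G.

Together these lemmas yield the main result.

**Theorem 3.** *If $T\le D/(\rho L)$ and $b\le D/L^2$, then*
$$\mathrm{MSE}^*(T,b)\gtrsim\frac{K_*^2}{K^2}\min\Big\{1,\frac{D}{K_*\rho TL}\Big\}. \tag{9}$$
*In particular, when $K^2\rho\le1$,*
$$\mathrm{MSE}^*(T,b)\gtrsim\min\Big\{1,\frac{D}{K\rho TL}\Big\}.$$
*If in addition $T\ge K_*D$, then against every protocol there is a jammer that is not told the losses and forces worst-case error $\gtrsim K_*/K^2$.*

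*Proof.* See Appendix H.

## VI. Optimal Latency and Key Length

Solving the bounds of Theorems 1–3 for $T$ gives the following characterization. The condition $\varepsilon\ge1/K$ keeps the lower bounds within their stated ranges of $T$.

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $K^2\rho\le1$ and $1/K\le\varepsilon\le\varepsilon_0$.*

1. *If $b\ge CDL^2$, then $T^*(\varepsilon,b)=\Theta\big(D/(K^2\rho\varepsilon)\big)$.*
2. *If $CK\log^2(D/\rho)\le b\le D/L^2$, then*
$$\frac{D}{K\rho\varepsilon L}\lesssim T^*(\varepsilon,b)\lesssim\frac{D}{K\rho\varepsilon}.$$

Two observations follow. First, the benefit of secrecy has a threshold. Enlarging the key from polylogarithmic length per device to $D/L^2$ bits improves latency by at most $O(L)$. A further factor $O(L^4)$ in key length yields the full gain of order $K$.

Second, the converse covers spreading sequences that are generated from a short key, or broadcast after encryption with one. Such designs can retain the over-the-air gain only by restricting the jammer further, for example by limiting its computation. Packet transmission needs no such restriction.

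## VII. Conclusion

Against a strong listening jammer, pruning and spreading achieve the optimal order of learning latency when the shared secret is about as long as the model. With a shorter secret, no protocol improves on separately decoded packets by more than a logarithmic factor.

The factor $L$ in Corollary 1 and the key lengths between $D/L^2$ and $CDL^2$ remain unresolved, and the constants have not been optimized. For $K^2\rho>1$, we do not claim that (9) is tight. The converse uses heterogeneous data and a computationally unbounded jammer that hears the devices separately. Jammers that hear only a noisy superposition warrant further study.

## Appendix

### A. Proof of Lemma 1

Set $J=\lceil600T/(\rho\tau)\rceil$ and $r=\lfloor\tau/J\rfloor$. For large $C_0$, we have $r\ge\tau/(2J)\gtrsim\rho\tau^2/T$ and $r\ge100\log T$.

*Codebook.* A codeword selects one chip in each of $r$ frames of length $J$. Draw $2^{\lfloor r/2\rfloor}$ codewords independently and uniformly. Say that a set of chips *covers* a codeword if it contains at least $r/4$ of its chips.

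By the Chernoff bound, a fixed set of at most $rJ/200$ chips covers a random codeword with probability at most $(4e/200)^{r/4}\le2^{-r}$. The probability that some such set covers $3J$ codewords is at most $2^{rJ}(2^{r/2}2^{-r})^{3J}<1$. Fix a codebook for which this does not happen.

*Transmission.* Put $s=\lfloor r/4\rfloor$ and $v=\lceil4\log_2T\rceil\le r/4$. Each device takes its own fresh key elements $\alpha,\gamma\in\mathbb F_{2^v}$. To its packet $(x_1,\dots,x_s)$ it appends the one-time tag $\gamma+\sum_{j=1}^sx_j\alpha^j$, a standard form of authentication [23]. It sends the corresponding codeword as pulses $\pm\sqrt{P_0J}$ with independent private signs.

*Decoding.* Call a chip *bright* if $|Y_t|\ge\sqrt{P_0J}$. The number of bright chips is at most
$$Kr+\frac{T}{\rho J}\le\frac{rJ}{600}+\frac{\tau}{600}\le\frac{rJ}{200}.$$
They therefore cover fewer than $3J$ codewords. For each device, the server selects a covered codeword with a valid tag.

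Whatever the other signals are, at least one sign of a device's pulse makes its chip bright. The sign is independent of those signals and of the past. By Hoeffding's inequality, the true codeword is covered except with probability $e^{-r/8}$.

The tag is uniform, so the transmitted and received blocks are independent of $\alpha$. A false candidate thus has a valid tag with probability at most $s2^{-v}$. The error probability is at most $e^{-r/8}+3Js2^{-v}\le2T^{-3}$. ∎

### B. Proofs of Lemma 2 and Theorem 1

Let $\tau_j=\lfloor(1-\lambda^{1/4})\lambda^{j/4}T\rfloor$, so that $\sum_{j\ge0}\tau_j\le T$. Let $N$ be the first index with $\tau_N<\sqrt{\Gamma T}$. Then $N\lesssim\log(2+T/\Gamma)$ and $\lambda^{N/2}\lesssim\Gamma/T$.

Start from $\mathbf w=0$ and run rounds of lengths $\tau_{N-1},\dots,\tau_0$. By (3), the final error is at most
$$\lambda^N+C\sum_{j<N}\lambda^j\frac{\Gamma T}{\tau_j^2}\lesssim\frac\Gamma T\Big(1+\sum_{j\ge0}\lambda^{j/2}\Big)\lesssim\frac\Gamma T .$$
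This proves Lemma 2.

For Theorem 1, take $\Gamma=D/(K\rho)$. We may assume $T\ge\Gamma$, since otherwise $\hat{\mathbf w}=0$ suffices. Cocoercivity and strong convexity give
$$\|\mathbf w-\mathbf w^*-\nabla F(\mathbf w)/\beta\|^2\le(1-1/\beta)\|\mathbf w-\mathbf w^*\|^2. \tag{10}$$

For each packet bit of each device, the server broadcasts an independent $\mathbf u\sim\mathcal N(0,I_D)$. A device with gradient $\mathbf g$ sends a random sign $x$ with conditional mean $(\|\mathbf g\|/\zeta)\operatorname{sign}\langle\mathbf u,\mathbf g\rangle$. Then $\zeta\sqrt{\pi/2}\,x\mathbf u$ has mean $\mathbf g$ and second moment $\pi\zeta^2D/2$.

The average of these $Ks$ independent estimates is unbiased for $\nabla F(\mathbf w)$. Its variance is $O(D/(Ks))=O(\Gamma T/\tau^2)$. A projected step of size $1/\beta$ therefore satisfies (3) in the ideal run where all packets arrive correctly.

Lemma 1 applies because $\rho\tau^2/T\ge D/K\ge C_0\log T$. Since $K,N\le T$, the real run differs from the ideal run with probability at most $2/T$. This adds at most $8/T$ to the error. The total key length is $O(KN\log T)=O(K\log^2T)$. ∎

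### C. Proof of Theorem 2

*Achievability.* Take $\Gamma=D/(K^2\rho)\ge D$. Any $\tau\in[\sqrt{\Gamma T},T]$ is at least $\Gamma$, so the round is defined. Each device uses energy at most $P_0\tau$.

Every coordinate is kept with probability $1/2$. Without interference, (10) shows that the mean squared distance to $\mathbf w^*$ contracts by $\frac12+\frac12(1-1/\beta)=\lambda$.

The sign $c_j$ is independent of $\mathbf w$, of $u_j$, and of the interference in the selected chip. Hence interference contributes no cross term. Given the past, a chip is selected with probability at most $1/G$, independently of $Z_t$. The interference therefore adds at most
$$\frac{\zeta^2}{\beta^2K^2P_0\tau}\cdot\frac{P_IT}{G}\le\frac{2\zeta^2}{\beta^2}\cdot\frac{\Gamma T}{\tau^2}.$$
This proves (3). A round uses $D(2+\log_2G)$ key bits, so Lemma 2 gives the claim.

*Converse.* Use the losses of Sec. V-B with $m=1$ and $g=\min\{K,\lfloor\sqrt{D/(\rho T)}\rfloor\}$. Let the $Z_t$ be independent $\mathcal N(0,P_I/4)$ variables. Let $\Pi$ consist of the server's view and the idle chips. The chain rule gives
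$$I(X_1;\Pi)\le\frac2{P_I}\sum_t\mathbb E\Big(\sum_{k\text{ active}}S_{k,t}\Big)^2\le2g^2\rho T\le2D.$$
By Lemma 6 and (8), the squared error is $\gtrsim g^2/K^2$ with probability at least $1/2$.

Silence the jammer as soon as it would violate (2). By Markov's inequality, this changes the run with probability at most $1/4$. The error event retains probability at least $1/4$, which proves (4). ∎

### D. Proof of Lemma 3

Given $(\Pi_t,\Theta_t)$, the active chips have the product law $\mu_t$ specified by the protocol. Its factors for group $i$ depend only on $(\kappa,\mathcal B_t,\Theta_{i,t})$. The vector $S_t'\sim\bar\mu_t$ is conditionally independent of $S_t$.

Let $\eta_t=\int(\sqrt{d\mu_t}-\sqrt{d\bar\mu_t})^2$ and $d_t=\mathbb E[\eta_t|\Pi_t]$. Since $\eta_t\le\mathrm{KL}(\mu_t\|\bar\mu_t)$,
$$\sum_t\mathbb Ed_t\le\sum_tI(\kappa;S_t|\mathcal B_t,\Theta_t)\le H(\kappa)\le b.$$
The second inequality holds because $(\mathcal B_{t+1},\Theta_{t+1})$ contains $(\mathcal B_t,\Theta_t,S_t)$.

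Let $\tilde q=d\bar\mu_t/d\mu_t$, taken to be infinite on the singular part, and let $q=\tilde q\,\mathbf 1\{\tilde q\le4\}$. Considering the sets $\{\tilde q>4\}$ and $\{\tilde q\le4\}$ separately gives
$$\bar\mu_t\{\tilde q>4\}\le4\eta_t,\qquad\int(q-1)^2d\mu_t\le9\eta_t. \tag{11}$$
Set $E_t=1$ if $\tilde q(S_t')>4$ or $d_t>1/8$, and $E_t=0$ otherwise. This proves (a).

Fix $\Pi_t$. Let $\mathsf P^\circ$ be the law under which $\Theta_t$ has its true conditional distribution and $S_t,S_t'$ are independent draws from $\mu_t$. Exchanging the two draws within group $i$ changes only the sign of $R_{i,t}$. Thus $R_t$ is sign-symmetric under $\mathsf P^\circ$. Independence across devices gives
$$V_t:=\mathbb E^\circ\|R_t\|^2\le\frac2{A^2}\sum_{k\text{ active}}\mathbb E[S_{k,t}^2|\Pi_t],$$
which yields the bound on $B$.

If $d_t\le1/8$, then $\gamma:=\mathbb E^\circ q\ge1/2$. Given $E_t=0$, the true law of $(\Theta_t,S_t,S_t')$ has density $q/\gamma\le8$ relative to $\mathsf P^\circ$. Its $\chi^2$-divergence is $\operatorname{Var}^\circ(q)/\gamma^2\le36d_t$. Both bounds pass to $R_t$, proving (b).

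For (c), revealing $E_t$ costs at most $H(E_t)$ by (T1). Attaching $S_t$ costs nothing by (T3). Put $\bar q=\int q\,d\mu_t$. By (T3), attaching $S_t'$ on $\{E_t=0\}$ has weighted cost at most
$$\mathbb E^\circ\Big[q\log\frac q{\bar q}\Big]\le\mathbb E^\circ[q\log q-q+1]\le\mathbb E^\circ(q-1)^2\le9d_t.\qquad∎$$

### E. Proof of Lemma 4

For $s\ge\sigma$, define $\nu_s=(1-\omega)\mathcal N(0,s^2)+\omega\mathcal N(0,s^2/\omega)$. Since $\omega=e^{-2L}$, the formula for Gaussian divergence gives
$$\mathrm{KL}\big(\mathcal N(x,v)\|\mathcal N(0,v/\omega)\big)\le L+\frac{\omega x^2}{2v}. \tag{12}$$
Bounding $\nu_s$ below by each of its two components in turn gives
$$\mathrm{KL}\big(\mathcal N(x,s^2)\|\nu_s\big)\le\psi(x)+2\omega+\frac{\omega x^2}{2\sigma^2}. \tag{13}$$

**Part (a).** Mutual information is at most the mean divergence from any fixed reference law. Give $\mathcal L$ reference probability proportional to $(\omega/m)^{|\mathcal L|}$. This costs at most $n\log(m/\omega)+\omega\le3Ln+\omega$. Use (12) for the listed entries and (13) for $Y'$. The claim follows from $R_\Sigma^2\le m\|R\|^2$.

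**Part (b).** Write $\mathsf P^\circ$ for the sign-symmetric law, extended by the same flagging rule, and $q\le8$ for the density. Chebyshev's inequality gives $\mathsf P^\circ\{q<1/2\}\le4\chi$. Therefore
$$\mathbb E\phi\le8\mathbb E^\circ\phi\quad(\phi\ge0),\qquad\mathbb E^\circ\phi\le2\mathbb E\phi+4c\chi\quad(0\le\phi\le c). \tag{14}$$

Put $Q=\sum_{i\notin\mathcal L}R_i^2$. Under $\mathsf P^\circ$, the signs are independent and uniform given the magnitudes and flags. The conditional mean of $R_\Sigma^2$ is then $Q$. Hence $\mathbb ER_\Sigma^2\le8V$. Also, $\mathbb En\le\mathbb E\|R\|^2\le8V$.

Attach each flag to its state, at no cost, and reveal the report in three stages.

1. Reveal $\mathcal L$. Each of its values fixes some flags and leaves the others free, so its level sets are product sets. By (T2), TC falls by at least $\delta:=\mathrm{KL}(\mathsf P_{\mathcal L}\|\mathsf P^\otimes_{\mathcal L})$.
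2. Attach the listed noises and reveal the listed entries. By (T2) and (T3), TC does not rise.
3. Reveal $Y'$. By (T1) and (13), TC rises by at most $\mathbb E\psi(R_\Sigma)+\omega(2+V)$.

This proves (b).

**Part (c).** We first show that multiple flags force $\delta$ to be large. We then refine the third stage.

*Dependence consumed by the flags.* Under $\mathsf P^\otimes$ the flags are independent. Let $u$ be the sum of their probabilities. Then $\mathbb E^\otimes2^n\le e^u$ and $\mathsf P^\otimes\{n=0\}\le e^{-u}$. Applying (6) to $(n-1)_+\log2$ gives
$$\mathbb E(n-1)_+\log2\le\delta+\log\cosh u. \tag{15}$$
Applying it to $-u\mathbf 1\{n\ge1\}$ gives
$$\delta+up\ge u-\log(2-e^{-u})\ge\log\cosh u. \tag{16}$$
The last step is the inequality $(2-x)(1+x^2)\le2$ at $x=e^{-u}$.

The convex conjugate of $\log\cosh$ is at most $x^2$ on $[0,1]$. Hence $2pu\le\log\cosh u+4p^2$. With (16), this gives $\log\cosh u\le2\delta+4p^2$. Substituting in (15),
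$$\mathbb E(n-1)_+\le5\delta+6p^2. \tag{17}$$

Next put $\theta=(\ell/2)\log2\ge30L$. Since $\mathsf P^\otimes\{n=\ell\}\le e^{u-2\theta}$, inequality (6) gives
$$\theta\Pr\{n=\ell\}\le\delta+\log(1+e^{u-\theta}).$$
For $u\le3$, the logarithm is at most $21e^{-\theta}$. For $u>3$, (16) gives $\delta\ge u/2-\log2\ge u/4$, so the logarithm is at most $4\delta+e^{-\theta}$. In both cases,
$$3L\Pr\{n=\ell\}\le\delta/2+3\omega. \tag{18}$$

*Dependence created when $n\ge1$.* We use (13). On $\{n=\ell\}$, we bound $\psi$ by $3L$. For $\mathcal A=\{1\le n<\ell\}$, Jensen's inequality over the signs and (14) give
$$\mathbb E[\psi(R_\Sigma)\mathbf 1_{\mathcal A}]\le8\mathbb E^\circ\big[\min\{Q/\sigma^2,3L\}\mathbf 1_{\mathcal A}\big]\le\frac{16}{\sigma^2}\mathbb E[Q\mathbf 1_{\mathcal A}]+96L\chi .$$
For every $j$,
$$R_j^2\Pr\{j\text{ unflagged}\mid R\}\le\Pr\{j\text{ flagged}\mid R\}.$$
Multiply by the conditional probability that between $1$ and $\ell-1$ other indices are flagged, and sum over $j$. This yields $\mathbb E[Q\mathbf 1_{\mathcal A}]\le\mathbb E[n\mathbf 1\{n\ge2\}]\le2\mathbb E(n-1)_+$. Thus
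$$\mathbb E[\psi(R_\Sigma)\mathbf 1_{\mathcal A}]\le\frac{32}{\sigma^2}\mathbb E(n-1)_++96L\chi. \tag{19}$$

*Dependence created when $n=0$.* Let the subscript $0$ denote conditioning on this event, and let $\mathbf 1_0$ be its indicator. Here all $|R_i|<1$, and $Y'=R_\Sigma+\mathcal N(0,s^2)$ with $s^2=2\sigma^2$. By (T1), the conditional increase is at most
$$\Delta_0:=I_0(R;Y')-\sum_iI_0(R_i;Y').$$

The first term is at most $\mathbb E_0R_\Sigma^2/(2s^2)$. For the others, apply (6) to $(R_iY'-R_i^2/2)/s^2$ and use $\log x\le x-1$. Integrating out the Gaussian noise gives
$$I_0(R_i;Y')\ge\frac{\mathbb E_0[R_iR_\Sigma]-\frac12\mathbb E_0R_i^2}{s^2}-\mathbb E_0\big[e^{\tilde R_iR_\Sigma/s^2}-1\big],$$
where $\tilde R_i$ is an independent copy of $R_i$. Use $e^x-1\le x+x^2e^{|x|}/2$ and sum over $i$:
$$\Delta_0\le-\frac{\mathbb E_0[R_\Sigma^2-Q]}{2s^2}+\frac{(\mathbb E_0R_\Sigma)^2}{s^2}+\frac{\mathbb E_0Q\cdot\mathbb E_0[R_\Sigma^2e^{|R_\Sigma|/2}]}{2s^4}. \tag{20}$$

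We bound these terms using $\Pr\{n=0|R\}\le e^{-\|R\|^2}$ and $xe^{-x/2}\le1-e^{-x}$.

For the first term, $(R_\Sigma^2-Q)\mathbf 1_0$ has mean zero under $\mathsf P^\circ$. Its second moment is
$$4\mathbb E^\circ\Big[\mathbf 1_0\sum_{i<j}R_i^2R_j^2\Big]\le4\mathsf P^\circ\{n\ge2\}.$$
Cauchy–Schwarz against $q-1$, followed by (14), gives
$$\big|\mathbb E[(R_\Sigma^2-Q)\mathbf 1_0]\big|\le\chi/2+2\mathsf P^\circ\{n\ge2\}\le4\Pr\{n\ge2\}+9\chi .$$

For the second term, the same argument gives $(\mathbb E[R_\Sigma\mathbf 1_0])^2\le\chi\,\mathbb E^\circ[Q\mathbf 1_0]\le\chi$.

For the third term, $\mathbb E[Q\mathbf 1_0]\le p$. Under uniform signs, $R_\Sigma^4$ has mean at most $3Q^2$ and $e^{|R_\Sigma|}$ has mean at most $2e^{Q/2}$. Hence
$$\mathbb E[R_\Sigma^2e^{|R_\Sigma|/2}\mathbf 1_0]\le8\sqrt6\,\mathbb E^\circ[Qe^{Q/4}\mathbf 1_0]\le20\,\mathsf P^\circ\{n\ge1\}\le40p+80\chi .$$

Since $1-p\ge1/2$, substitution in (20) gives
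$$(1-p)\Delta_0\le\frac{\mathbb E(n-1)_++10p^2}{\sigma^2}+\chi. \tag{21}$$

*Balance.* Combining the three stages with (19) and (21),
$$\Delta\le-\delta+3L\Pr\{n=\ell\}+\frac{33\,\mathbb E(n-1)_++10p^2}{\sigma^2}+97L\chi+\omega(2+V).$$
After substituting (17) and (18), the coefficient of $\delta$ is at most $-1+1/2+165/400<0$. This proves (c). ∎

### F. Proof of Lemma 5

*Preliminary bounds.* By (5), $B\lesssim mD/L$. Also, $L^2b\le D$ and $L\omega T\le D$. The vectors $S_t'$ and $S_t$ have the same marginal law, so
$$m\sum_t\mathbb E\|R_t\|^2\le4(mg)^2P_0T/A^2\lesssim T.$$
Since also $B\lesssim T$, all terms of Lemma 4 that carry a factor $\omega$ sum to $O(\omega T)$.

Lemma 3 gives $\sum_t\Pr\{E_t=1\}\le8b$. Comparison with a Bernoulli$(\omega)$ law gives $H(E_t)\le2L\Pr\{E_t=1\}+2\omega$. Hence
$$H(\kappa)+\sum_tH(E_t)\lesssim Lb+\omega T\lesssim D/L. \tag{22}$$

Let $n_t$ be the list size at chip $t$, and let $p_t=\Pr\{n_t\ge1|\Pi_t,E_t\}$. Recall that $\bar p_t=\Pr\{n_t\ge1|\mathcal B_t\}$. Pinsker's inequality, the chain rule and (22) give
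$$\sum_t\mathbb E(p_t-\bar p_t)^2\le\sum_tI(\kappa,E_1,\dots,E_T;\mathcal B_{t+1}|\mathcal B_t)\lesssim D/L. \tag{23}$$
Lemma 4(b), applied on $\{E_t=0\}$, also gives
$$\sum_t\mathbb E\bar p_t\le\min\{T,8b\}+8B. \tag{24}$$

Broadcasts and idle chips are generated from information already in the conditioning. Revealing them changes neither TC nor the information about $X$. Both quantities start at zero.

*Information.* By Lemma 4(a), the reports on chips with $E_t=1$ contribute $O(L^2b+\omega T)$ in total, because $n\le\ell$ and $\psi\le3L$. By Lemma 4(a) and (b), the other reports contribute $O(LB+\omega T)$. Including (22),
$$I(X;\Pi)\lesssim LB+D\lesssim mD.$$

*Dependence.* The operations of Lemma 3(c) cost $O(D)$ in total. By (T1) and Lemma 4(a), so do the reports on chips with $E_t=1$. For a chip with $E_t=0$, there are three cases.

- If $p_t\le1/2$, use Lemma 4(c) and $p_t^2/\sigma_t^2\lesssim\bar p_t/m+(p_t-\bar p_t)^2$.
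- If $p_t>1/2$ and $\bar p_t\ge1/4$, use Lemma 4(b) and $\sigma_t^2\ge100m$.
- If $p_t>1/2$ and $\bar p_t<1/4$, use Lemma 4(b) and $L\le16L(p_t-\bar p_t)^2$.

In every case, the increase is at most a constant times
$$\frac{V_t+\bar p_t}m+L(p_t-\bar p_t)^2+Ld_t+\omega(1+V_t).$$
After each chip, discard $S_t'$ from the states using (T3). Summing with (23) and (24) gives
$$\mathrm{TC}(X|\Pi)\le\mathrm{TC}(\Theta_{T+1}|\Pi)\lesssim D.$$

*Energy.* By (5), (24) and the bound on $B$,
$$\mathbb E\sum_tZ_t^2\le K_0^2P_0T+800A^2(2T+8mB)\le12801K_0^2P_0T+0.16P_IT.$$
Since $K_0^2\rho\le1/160000$, this is at most $P_IT/4$. ∎

### G. Proof of Lemma 6

Given $\Pi$, let $p_i$ be the density of $X_i$, and let $\varphi$ be any probability density on $\mathbb R^D$. Inequality (7) gives
$$\int\varphi\Big(\sum_ix_i\Big)\prod_ip_i(x_i)^{1-1/m}\,dx\le(e/m)^{D/2}.$$
For $m=1$ this bound is immediate.

Apply (6) to $\log\varphi(\sum_ix_i)-\frac1m\sum_i\log p_i(x_i)$ and average over $\Pi$. Independence of the $X_i$ gives $\sum_ih(X_i|\Pi)\ge mD\log2-I(X;\Pi)$, where $h$ is differential entropy. Therefore
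$$-\mathbb E\log\varphi\Big(\sum_iX_i\Big)\ge D\log2+\frac D2\log\frac me-C_1D. \tag{25}$$

Choose $\varphi=\frac12\mathcal N(\hat X,c_1mI_D)+\frac12\mathcal N(0,mI_D)$. Let $a$ be the probability of the event in the lemma. Use the first component on that event and the second elsewhere. Since $\mathbb E\|\sum_iX_i\|^2=mD/3$, the left side of (25) is at most
$$\log2+\frac D2\log(2\pi m)+\frac{2D}3-\frac{aD}2\log\frac1{c_1}.$$
It follows that $\frac a2\log(1/c_1)\le C_1+3$, that is, $a\le1/2$. ∎

### H. Proof of Theorem 3

If $K_*<400$, all claims follow from (4), whose jammer does not use the losses. Otherwise $K_0\ge K_*/800$. Choose
$$m=\lceil LK_0\rho T/D\rceil\le K_0,\qquad g=\lfloor K_0/m\rfloor\ge K_0/(2m).$$
The first two conditions in (5) hold by construction. The third is immediate if $m=1$. If $m\ge2$, it follows from $8mb\le16K_0\rho T/L\le T$.

By Lemmas 5 and 6 and (8), with probability at least $1/2$,
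$$\|\hat{\mathbf w}-\mathbf w^*\|^2\gtrsim\frac{mg^2}{K^2}\gtrsim\frac{K_*^2}{mK^2}.$$
Silence the jammer as soon as it would violate (2). By Lemma 5 and Markov's inequality, this changes the run with probability at most $1/4$. The resulting jammer is admissible, and the error event retains probability at least $1/4$. The worst case over the losses is at least the average over $X$. This proves (9).

For the last claim, take $m=K_0$ and $g=1$. Condition (5) holds because $K_*D\le T\le D/(\rho L)$. Remove $X_i$ from the state $\Theta_{i,t}$, so that the jammer uses only what it has heard and generated.

In the joint law, $X_i$ now appears only in its prior and in the kernels of device $i$. Given $(\Pi_t,\Theta_t)$, the $X_i$ are therefore independent, and the law of $X_i$ depends only on $(\kappa,\mathcal B_t,\Theta_{i,t})$. Averaging over $X$ preserves the product form of $\mu_t$, so Lemma 3 and the accounting in Appendix F apply unchanged. At the end, each $X_i$ is attached to its state at no cost by (T3). Lemma 6 and the same truncation give error $\gtrsim K_0/K^2\gtrsim K_*/K^2$. ∎
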